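# Between independent and vicious: pathwise bounds for $N$ reuniting random walkers with mixed boundary conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pérez Castillo and Dupic introduced $N$ Brownian walkers on a half-line that start and reunite at the origin, and whose encounters are penalized with a coupling $c$. The walkers are independent for $c=0$ and vicious for $c=\infty$. We ask whether, for $0<c<\infty$, they really lie between these two extremes, and how far they can be from each. For every $N\ge2$, with an absorbing or a repulsive mixed wall at the origin, we couple the three systems. At all times and for every $k$, the sum of the $k$ highest positions lies between its independent and vicious values, within a deterministic distance of both. For the absorbing wall, the probability $F_N(L)$ that the maximal height is at most $L$ therefore satisfies

$$
\max\Big\{F_N^{\rm vic}(L),\,F_N^{\rm ind}\big(L-(N-1)c\big)\Big\}\le F_N(L)\le\min\Big\{F_N^{\rm ind}(L),\,F_N^{\rm vic}\Big(L+\frac{2(N-1)}{c}\Big)\Big\}.
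$$

The constant $2(N-1)$ is optimal for each $N$. For the same walls we also prove that $F_N$ is log-concave in $L$.

## I. Introduction

Few constraints on random walks have been as rewarding as forbidding them to meet. The maximal height of $N$ non-intersecting Brownian excursions has an explicit law [1]. This law is proportional to a partition function of two-dimensional Yang–Mills theory [2], and it has a Tracy–Widom limit [2–4].

Pérez Castillo and Dupic [5] relaxed the constraint by letting the walkers interact as a Lieb–Liniger gas [6] with coupling $c$. They wrote the reunion probability $F_N(L)$ as a sum over solutions of the Bethe equations, using norm formulas that van Diejen has recently proved [7]. The related law of the total coincidence time of Brownian paths was studied in [8].

The formula of [5] reduces to the independent one at $c=0$ and to the vicious one at $c=\infty$. It does not show whether the walkers at intermediate $c$ lie between the two, or how close they are to either. This is the question of the present work.

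There is a natural guess near the vicious end. For large $c$ the gas behaves, to first order in $1/c$, like hard rods of negative length $-2/c$. This is visible in the ground state energy [6], and the energy expansion has been proved for general repulsive potentials of finite range [9]. The guess is thus that $N$ walkers gain a length $2(N-1)/c$. We show that this approximation is an exact inequality, valid path by path for every $N$ and $c$. With an absorbing wall, the three maximal heights can be realized on one probability space so that, almost surely,

$$
0\le H^{\rm vic}-H\le \frac{2(N-1)}{c},\qquad 0\le H-H^{\rm ind}\le (N-1)c. \tag{1}
$$

The usual monotone couplings, for non-intersecting paths [10] or for competing Brownian particles [11], compare positions or gaps one at a time. Positions cannot be compared in that way here, and we use partial sums instead. A comparison of first-passage times with independent walkers, for particles driven by repulsive pair forces, appears in [12]. We know of no earlier bound of type (1) for the walkers of [5].

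We also prove that $F_N$ is log-concave. For non-intersecting systems such statements follow from Prékopa's theorem (see [13]). Mixed boundary conditions can destroy log-concavity [14], so finite $c$ needs an additional argument.

Section II defines the walkers and the order in which we compare them. Section III describes the propagator to the reunion point and compares the drifts it generates. Section IV contains the theorems, and Section V lists what remains open.

## II. Model definitions

Fix $N\ge2$. As in [5], a free walker has generator $\partial_x^2$, and ordered configurations lie in
$$K=\{x:\ 0\le x_1\le\dots\le x_N\}.$$
With $e_j$ the standard basis, put
$$
a_1=e_1,\qquad a_j=e_j-e_{j-1}\ \ (j\ge2),\qquad w_k=e_k+\dots+e_N,\qquad \omega=\sum_k w_k .
$$
Then $a_j\cdot w_k=\delta_{jk}$, and $a_i\cdot a_j\le0$ for $i\ne j$. We call $\{a_j\cdot x=0\}$ *wall $j$* and write $\partial_a=a\cdot\nabla$. The mixed boundary conditions are

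$$
(\partial_{a_j}-c_j)\Psi=0\ \text{ on wall } j,\qquad c_1=\alpha,\quad c_2=\dots=c_N=c. \tag{2}
$$

Let $R=\{e_j\}\cup\{e_j\pm e_i: i<j\}$. Set $c_\rho=\alpha$ for $\rho=e_j$ and $c_\rho=c$ for the other elements of $R$. The reflection $s_j$ in wall $j$ permutes $R\setminus\{a_j\}$ and preserves $c_\rho$.

### A. The walkers and the boundary condition at the origin

We use the Feynman–Kac form of the definitions in [5]. Time integrals of $\delta$ denote local times.

*Mixed wall, $0\le\alpha<\infty$.* Take a Brownian bridge $b$ in $\mathbb R^N$ from $0$ to $0$ on $[0,1]$. Weight its law by $e^{-\mathcal A_1}$ and normalize, where
$$
\mathcal A_\tau=2\sum_{\rho\in R}c_\rho\int_0^\tau\delta(\rho\cdot b(s))\,ds .
$$
The process $X^{c,\alpha}$ is the increasing rearrangement of $|b_1|,\dots,|b_N|$.

*Absorbing wall, $\alpha=\infty$.* Take independent Brownian excursions $r_1,\dots,r_N$ on $[0,1]$. Weight their law by $e^{-c\Lambda}$ and normalize, where
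$$
\Lambda=2\sum_{i<j}\int_0^1\delta(r_i-r_j)\,ds .
$$
The process $X^{c,\infty}$ is their increasing rearrangement.

In both cases we set
$$H^{c,\alpha}=\max_\tau X_N^{c,\alpha}(\tau),\qquad F_N^{c,\alpha}(L)=\mathbb P[H^{c,\alpha}\le L].$$
For $\alpha=\infty$ this is model I of [5]. For finite $\alpha$ it is model IV with an absorbing wall at $L$.

The independent system is $Y=X^{0,\alpha}$. The vicious system $V$ consists of $N$ non-intersecting excursions [15]. Their heights and distribution functions carry the labels "ind" and "vic".

### B. The order between configurations

Write $x\preceq y$ if
$$x_k+\dots+x_N\le y_k+\dots+y_N\quad\text{for every }k.$$
Equivalently, $y-x$ lies in the cone $K^*$ spanned by the $a_j$. This is the dual cone of $K$, and it contains $R$ and $K$.

For $t>0$, call a symmetric matrix $M$ *$t$-admissible* if
$$
M\le-\tfrac1{2t}I,\qquad\text{and}\qquad p\cdot Ma_j\ge0\ \text{ whenever } p\in K,\ p\cdot a_j=0 .
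$$
Such matrices form a convex set.

**Lemma 1.** *Let $z\in\mathbb R^N$ and let $p=p(z)$ be the nearest point of $K$.*

1. *$z\preceq0$ if and only if $p=0$. If $p\neq0$, the maximum of $n\cdot z$ over unit vectors $n\in K$ is $|p|$, attained only at $p/|p|$. The function $\frac12|p(z)|^2$ is $C^1$, with gradient $p$.*
2. *If $p\cdot a_j>0$, then $z\cdot a_j>0$.*
3. *If $M$ is $t$-admissible, then $p\cdot Mz\le-|p|^2/2t$.*

*Proof.* Moreau's decomposition [16] gives $z=p-q$ with $q=\sum q_ia_i$, $q_i\ge0$ and $p\cdot q=0$. Moreover $|p|$ is the distance from $z$ to the convex set $-K^*$. This proves part 1.

Every term $q_i\,(p\cdot a_i)$ is non-negative, so every term vanishes. If $p\cdot a_j>0$, then $q_j=0$ and hence $q\cdot a_j\le0$, which proves part 2. Likewise $q_i>0$ forces $p\cdot a_i=0$, so $p\cdot Mq\ge0$, which proves part 3. ∎

## III. The propagator to the reunion point

In this section $c$ and $\alpha$ are finite. Constants $C$ may depend on $N$, $c$ and $\alpha$.

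### A. Finite coupling

Let $h_t(x)=(4\pi t)^{-N/2}e^{-|x|^2/4t}$, and define the commuting operators
$$
T_\rho f(x)=f(x)-c_\rho\int_0^\infty e^{-c_\rho y}f(x+y\rho)\,dy .
$$
Put

$$
\Psi(x,t)=\Big(\prod_{\rho\in R}T_\rho\Big)h_t(x),\qquad \phi=\Psi/h_t,\qquad u=\log\Psi. \tag{3}
$$

This is the position-space form of a known Bethe ansatz integral [17,18]. We verify the properties we need.

**Lemma 2.** *The function $\Psi$ is smooth, solves $\partial_t\Psi=\Delta\Psi$, and satisfies (2). On $K\times(0,1]$,*

$$
C^{-1}\le\phi\le1,\qquad |\nabla^m(\phi-1)|\le C\,t^{(1-m)/2}\quad(m=0,1,2). \tag{4}
$$

*The density of $X^{c,\alpha}(\tau)$ on $K$ is proportional to $\Psi(x,\tau)\Psi(x,1-\tau)$. On $[0,1)$, the process $X^{c,\alpha}$ has the law of the unique strong solution in $K$ of*

$$
dX=\sqrt2\,dB+2\nabla u(X,1-\tau)\,d\tau+\sum_j a_j\,d\ell_j,\qquad X(0)=0. \tag{5}
$$

*Here $B$ is a standard Brownian motion, and $\ell_j$ is continuous, non-decreasing, and grows only on wall $j$.*

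*Proof.* Smoothness and the heat equation are clear. Integration by parts gives $(\partial_\rho-c_\rho)T_\rho=\partial_\rho$. Thus $(\partial_{a_j}-c_j)\Psi$ is the $a_j$-derivative of the $s_j$-invariant function $\prod_{\rho\ne a_j}T_\rho h_t$, and it vanishes on wall $j$.

Expanding the product, with $\xi=\sum_{\rho\in A}y_\rho\rho$, we get
$$
\phi=\sum_{A\subset R}(-1)^{|A|}\int_{\mathbb R_+^A}e^{-(2x\cdot\xi+|\xi|^2)/4t}\prod_{\rho\in A}c_\rho e^{-c_\rho y_\rho}\,dy_\rho .
$$
For $x\in K$ we have $x\cdot\xi\ge0$, and also $|\omega||\xi|\ge\omega\cdot\xi\ge\sum y_\rho$. The $m$-th derivatives of the term with $A\ne\emptyset$ are therefore $O(t^{(|A|-m)/2})$. This is the second bound in (4).

Let $b$ be a free Brownian motion started at $x\in K$, and let $Z$ be its ordered absolute values. At positive times $b$ never lies on two of the hyperplanes $\rho^\perp$ at once. Tanaka's formula therefore gives

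$$
Z=x+\sqrt2B+\sum_j\ell_ja_j,\qquad \mathcal A=\sum_jc_j\ell_j . \tag{6}
$$

By Itô's formula and (2), $e^{-\mathcal A_\tau}\Psi(Z(\tau),t-\tau)$ is a bounded martingale on $[0,t-\delta]$. Since $h_\delta(Z)=h_\delta(b)$,
$$
\phi(x,t)=\mathbb E_{x\to0}\big[e^{-\mathcal A_{t-\delta}}\phi(Z(t-\delta),\delta)\big],
$$
where the expectation is over bridges of duration $t$. Letting $\delta\to0$ gives $\phi(x,t)=\mathbb E_{x\to0}[e^{-\mathcal A_t}]$.

Under the bridge, $\rho\cdot b(s)$ has density at most $C\sqrt{t/(s(t-s))}$, so $\mathbb E\mathcal A_t\le C\sqrt t$. Jensen's inequality completes (4).

The Markov property and time reversal now give the one-time density. They also show that, on $[0,T]$ with $T<1$, the law of $X^{c,\alpha}$ has density

$$
e^{-\mathcal A_T}\,\Psi(Z(T),1-T)/\Psi(0,1) \tag{7}
$$

with respect to the law of $Z$ started at $0$. Girsanov's theorem yields (5). By (4), the drift is Lipschitz on $K$ for $\tau\le T$. An equation with Lipschitz coefficients and normal reflection in a convex domain has a unique strong solution [19]. ∎

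### B. The independent and vicious cases

Let $u^0$ be the function $u$ for $c=0$. For vicious walkers put
$$
\Phi(x,t)=\prod_{\rho\in R}(-\partial_\rho)\,h_t(x)=h_t(x)\prod_{\rho\in R}\frac{\rho\cdot x}{2t},\qquad v=\log\Phi .
$$
The second equality holds because $\Phi/h_t$ is a polynomial of degree $|R|$ that is odd under every $s_j$.

The process $V$ is the Doob transform by $\Phi$ of Brownian motion killed on $\partial K$. It stays in the interior of $K$ for $0<\tau<1$, its one-time density is proportional to $\Phi(x,\tau)\Phi(x,1-\tau)$, and

$$
dV=\sqrt2\,dB+2\nabla v(V,1-\tau)\,d\tau,\qquad V(0)=0 . \tag{8}
$$

**Lemma 3.** *The Hessians of $u^0(\cdot,t)$ on $K$ and of $v(\cdot,t)$ on the interior of $K$ are $t$-admissible. The first is diagonal. Moreover,*

$$
\partial_{a_j}v(x,t)\le |a_j|^2/(a_j\cdot x). \tag{9}
$$

*Proof.* Up to a function of $t$, both functions have the form
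$$-|x|^2/4t+\sum_\rho f_\rho(\rho\cdot x),$$
where $f_\rho$ depends only on $|\rho|$ and $t$. For $v$, all $f_\rho$ equal $\log$. For $u^0$ we have $f_{e_j\pm e_i}=0$ and $f_{e_j}=\log(1-\kappa)$, where
$$
\kappa(x)=\alpha\int_0^\infty e^{-\alpha y-(2xy+y^2)/4t}\,dy<1 .
$$
The function $\kappa$ is completely monotone, and hence so is $-\log(1-\kappa)=\sum_m\kappa^m/m$. In all cases, then, $f_\rho''\le0\le f_\rho'''$. In particular the Hessian satisfies $M\le-I/2t$.

Let $p\in K$ with $p\cdot a_j=0$. Pairing $\rho$ with $s_j\rho$ gives
$$
p\cdot Ma_j=\sum_{\rho\ne a_j,\ \rho\cdot a_j>0}(\rho\cdot p)(\rho\cdot a_j)\big[f_\rho''(\rho\cdot x)-f_\rho''(s_j\rho\cdot x)\big].
$$
This is non-negative because $\rho\cdot x\ge s_j\rho\cdot x$ in each term. The same pairing shows that the roots $\rho\neq a_j$ make a non-positive total contribution to $\partial_{a_j}v$. So does the Gaussian term, and (9) follows. ∎

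### C. Comparison of the drifts

For $c,\alpha>0$, define two vectors $\gamma,\sigma\in K$ by

$$
\gamma_j=(j-1)c,\qquad \sigma_j=\frac1\alpha+\frac{2(j-1)}c . \tag{10}
$$

Note that $\sigma=\sum_\rho\rho/c_\rho$ and $a_j\cdot\sigma=|a_j|^2/c_j$.

**Proposition 4.** *Let $0<c,\alpha<\infty$. For $0<t\le1$ and $x$ in the interior of $K$,*
$$
\nabla u^0(x,t)\preceq\nabla u(x,t)\preceq\nabla u^0(x,t)+\gamma,
$$
$$
\nabla v(x+\sigma,t)\preceq\nabla u(x,t)\preceq\nabla v(x,t).
$$

The proof is a maximum principle for invariant convex sets, in the spirit of [20]. It needs admissibility only for the explicit functions $u^0$ and $v$, and never for $u$.

*Proof.* We must show $g\preceq0$ for each of
$$
g_1=\nabla u^0-\nabla u,\qquad g_2=\nabla u-\nabla u^0-\gamma,
$$
$$
g_3=\nabla v(\cdot+\sigma,\cdot)-\nabla u,\qquad g_4=\nabla u-\nabla v .
$$
In each case let $M$ be the Hessian of the function compared with $u$. Put $\mathcal D=\partial_t-\Delta-2\nabla u\cdot\nabla$.

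*The equation.* The functions $u$, $u^0$ and $v$ all solve $\partial_tu=\Delta u+|\nabla u|^2$. Differentiating and subtracting gives $\mathcal Dg=2Mg$, with an additional term $2M\gamma$ for $g_2$. That term has non-positive entries by Lemma 3. Hence, in the interior of $K$,

$$
\mathcal D(n\cdot g)\le2\,n\cdot Mg\qquad(n\in K). \tag{11}
$$

*The test function.* We extend
$$n\cdot g_4=n\cdot\nabla\log\phi-\sum_\rho\frac{\rho\cdot n}{\rho\cdot x}$$
to all $x,n\in K$, with $0/0=0$ and the value $-\infty$ allowed. This extension is upper semicontinuous. Also,
$$
g_3=-\frac{\sigma}{2t}+\sum_\rho\frac{\rho}{\rho\cdot(x+\sigma)}-\nabla\log\phi .
$$
By (4), in all four cases $n\cdot g\le C$ for unit vectors $n\in K$.

Let $\chi=|x-t\omega|^2+C_1t$. Since $\nabla u=-x/2t+O(1)$,
$$\mathcal D\chi\ge 2|x|^2/t-C(1+|x|)+C_1\ge1$$
for $C_1$ large. On wall $j$ we have $\partial_{a_j}\chi=-2t$.

Suppose the claim fails. Then for small $\varepsilon>0$ the function
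$$
W(x,t,n)=t\,n\cdot g(x,t)-\varepsilon\chi(x,t)
$$
has a positive supremum over $x\in K$, $0<t\le1$ and unit $n\in K$. Since $W\le Ct-\varepsilon|x-t\omega|^2$, the supremum is attained at some $(x,t,n)$ with $t>0$. There $n\cdot g>0$, and $n$ maximizes this product.

*The point $x$ is not on the boundary.* We claim that, for every wall $j$ through $x$,

$$
n\cdot a_j=0,\qquad \partial_{a_j}(n\cdot g)\ge0 . \tag{12}
$$

First consider $g_1$, $g_2$ and $g_3$. On wall $j$, condition (2) gives $a_j\cdot g_1\le0$ and $a_j\cdot g_2=0$. By (9),
$$a_j\cdot g_3\le |a_j|^2/(a_j\cdot\sigma)-c_j=0 .$$
Parts 1 and 2 of Lemma 1 then force $n\cdot a_j=0$. The functions $\partial_{a_j}u$ and $\partial_{a_j}u^0$ are constant on the wall, so their derivatives along $n$ vanish. This proves (12) for $g_1$ and $g_2$. For $g_3$, what remains is $n\cdot Ma_j\ge0$, which holds by Lemma 3.

For $g_4$, finiteness of $W$ forces $\rho\cdot n=0$ whenever $\rho\cdot x=0$. In particular $n\cdot a_j=0$. For this fixed $n$, the extended function $n\cdot\nabla v$ is smooth near $x$ and $s_j$-invariant. Its normal derivative vanishes, and (12) follows.

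Thus $\partial_{a_j}W\ge2\varepsilon t>0$ for every wall through $x$. At a maximum over $K$, however, $\nabla W=-\sum\mu_ja_j$ with $\mu_j\ge0$, the sum running over those walls. Then
$$|\nabla W|^2=-\sum\mu_j\,\partial_{a_j}W\le0,$$
so $\nabla W=0$. This is a contradiction unless $x$ lies on no wall.

*The point $x$ is not interior.* At an interior maximum $\mathcal DW\ge0$, also when $t=1$. By Lemma 1, $n=p/|p|$ with $p=p(g)$. Then (11) and part 3 of that lemma give
$$
\mathcal DW\le|p|+2t\,n\cdot Mg-\varepsilon\le-\varepsilon .
$$
This contradiction ends the proof. ∎

## IV. Reunion probabilities for models I and IV

We can now compare the walkers themselves. In (10) we read $1/\infty=0$.

**Theorem 5.** *Let $N\ge2$, $0<c<\infty$ and $0<\alpha\le\infty$. The processes $X=X^{c,\alpha}$, $Y=X^{0,\alpha}$ and $V$ can be coupled so that, almost surely, for all $\tau\in[0,1]$,*

$$
Y(\tau)\preceq X(\tau)\preceq Y(\tau)+\gamma,\qquad V(\tau)-\sigma\preceq X(\tau)\preceq V(\tau). \tag{13}
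$$

*In particular, for every $L$,*
$$
F_N^{\rm ind}\big(L-(N-1)c\big)\le F_N^{c,\alpha}(L)\le F_N^{\rm ind}(L),
$$
$$
F_N^{\rm vic}(L)\le F_N^{c,\alpha}(L)\le F_N^{\rm vic}\Big(L+\frac1\alpha+\frac{2(N-1)}c\Big).
$$

The bounds on $F_N^{c,\alpha}$, and (1), follow from the case $k=N$ of (13).

The order $\preceq$ cannot be replaced by the coordinatewise one. Take $\alpha=\infty$ and a fixed time. The vicious walkers are then free fermions in the first $N$ odd Hermite functions, while each independent walker occupies the first of them. The squared slopes of these functions at $0$ increase strictly. Hence $\mathbb P[V_1<\eta]>\mathbb P[Y_1<\eta]$ for small $\eta$, which rules out $Y_1\le V_1$.

### A. Model IV: proof for a mixed wall

Let $\alpha<\infty$. Take $V$ together with the Brownian motion $B$ of (8), and solve (5) for $X$ and for $Y$ with this same $B$. Put
$$t=1-\tau,\qquad \theta(\tau)=-2t\log t.$$
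Then $0\le\theta\le2/e<1$ and $\theta'=2-\theta/t$. It suffices to show $D\preceq0$ for each of
$$
D_1=Y-X,\qquad D_2=X-Y-\theta\gamma,\qquad D_3=V-X-\sigma,\qquad D_4=X-V .
$$

The noise cancels, so $D$ is continuous and has finite variation on compact subintervals of $(0,1)$. With $p=p(D)$, Lemma 1 gives $d\big(\frac12|p|^2\big)=p\cdot dD$. Since $p=0$ at $\tau=0$, we only need $p\cdot dD\le0$.

*Reflection terms.* In each case $D=U-U'-\zeta$, where $U$ and $U'$ are two of the processes and $\zeta\in K$. Reflection contributes
$$\sum_j(p\cdot a_j)(d\ell_j-d\ell_j'),$$
where the terms belonging to $V$ are zero. If $p\cdot a_j>0$, then $a_j\cdot D>0$ by Lemma 1. Hence $a_j\cdot U>0$ and $d\ell_j=0$. The contribution is therefore non-positive.

*Drift terms.* For almost every $\tau$ the three processes lie in the interior of $K$. Since $p\in K$, Proposition 4 gives, for $D_3$,
$$
p\cdot\big[\nabla v(V)-\nabla u(X)\big]\le p\cdot\big[\nabla v(V)-\nabla v(X+\sigma)\big]=p\cdot\bar MD_3\le0 .
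$$
Here $\bar M$ is the average of the Hessian along the segment between the two points. It is $t$-admissible, so Lemma 1 applies.

For $D_1$ and $D_4$ the argument is the same, with $\nabla u(X)$ replaced by $\nabla u^0(X)$ and $\nabla v(X)$ respectively.

For $D_2$ the drift contributes at most
$$
2\,p\cdot\bar M(D_2+\theta\gamma)+(2-\theta')\,p\cdot\gamma\le\big(2-\theta'-\theta/t\big)\,p\cdot\gamma=0 .
$$
We used that $\bar M$ is now diagonal with entries at most $-1/2t$, and that $p$ and $\gamma$ have non-negative entries. This proves (13). ∎

### B. Model I: proof for an absorbing wall

We show that, for fixed $0\le c<\infty$,

$$
X^{c,\alpha}\to X^{c,\infty}\quad\text{in law on } C([0,1],K)\ \text{ as }\alpha\to\infty. \tag{14}
$$

The coupled triples $(X,Y,V)$ are then tight. Any subsequential limit satisfies (13), because these relations are closed.

The process $X^{c,\alpha}$ is obtained by taking $N$ independent copies of the one-walker process, weighting by $e^{-c\Lambda}$, and ordering. For one walker, (3) reads
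$$
\psi(x,t)=\int_0^\infty e^{-\alpha y}\,\frac{x+y}{2t}\,h_t(x+y)\,dy .
$$
On $[\delta,1-\delta]$, the law of one walker $r$ has density
$$
2\,\psi(r(\delta),\delta)\,e^{-\alpha[\ell(1-\delta)-\ell(\delta)]}\,\psi(r(1-\delta),\delta)\big/\psi(0,1)
$$
with respect to reflected Brownian motion started from Lebesgue measure. As $\alpha\to\infty$,
$$\alpha\psi(x,t)\to xh_t(x)/2t,\qquad \alpha^2\psi(0,1)\to h_1(0)/2.$$
The density thus converges almost everywhere to that of the excursion. By Scheffé's lemma the laws on $[\delta,1-\delta]$ converge in total variation.

To control the two ends, note that for $\alpha\ge1$,
$$
\psi(x,t)\le h_t(x)\min\Big\{1,\frac{1+\alpha x}{2t\alpha^2}\Big\},\qquad \psi(0,1)\ge\frac1{C\alpha^2},
$$
where $C$ is now independent of $\alpha$. Let $\tau\le\frac12$, and treat $\alpha x\le1$ and $\alpha x>1$ separately. The density $2\psi(x,\tau)\psi(x,1-\tau)/\psi(0,1)$ of $r(\tau)$ is then at most
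$$Ch_\tau(x)(1+x^2/\tau)\le C\tau^{-1/2}.$$
The same bound holds for the excursion.

Consequently the part of $\Lambda$ collected outside $[\delta,1-\delta]$ has mean at most $C\sqrt\delta$, uniformly in $1\le\alpha\le\infty$. Dropping it changes $e^{-c\Lambda}$ by at most $cC\sqrt\delta$ in $L^1$. Letting $\alpha\to\infty$ and then $\delta\to0$, we find that $X^{c,\alpha}\to X^{c,\infty}$ in total variation on every compact subinterval of $(0,1)$.

Finally, Subsection A gives $0\le X_j^{c,\alpha}\le V_N$, and $V_N$ is continuous and vanishes at both ends. This proves (14), and with it Theorem 5. ∎

### C. The shift $2(N-1)/c$ is optimal

**Theorem 6.** *For fixed $N\ge2$ and an absorbing wall,*
$$
\lim_{c\to\infty}c\,\big(\mathbb EH^{\rm vic}-\mathbb EH^{c,\infty}\big)=2(N-1).
$$
*Hence, if $\lambda<2(N-1)$, then for every sufficiently large $c$ the inequality $F_N^{c,\infty}(L)\le F_N^{\rm vic}(L+\lambda/c)$ fails for some $L$.*

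*Proof.* Let $1\le c\le\alpha<\infty$ and use the coupling of Subsection A. All estimates below are uniform in $\alpha$.

Let $\xi=\sum_\rho y_\rho\rho$, where the $y_\rho$ are independent exponential variables with means $1/c_\rho$. Integrating by parts in (3) gives
$$\Big(\prod_\rho c_\rho\Big)\Psi(x,t)=\mathbb E\,\Phi(x+\xi,t).$$
Since $\mathbb E\xi=\sigma$ and $\Phi$ is a Schwartz function, Taylor's formula gives, for every $m$,

$$
\Big(\prod_\rho c_\rho\Big)\Psi(x,t)=\Phi(x+\sigma,t)+O\big(c^{-2}(1+|x|)^{-m}\big). \tag{15}
$$

The same estimate holds for gradients, locally uniformly in $t>0$.

Put $Q=X+\sigma-V$ and fix $\delta\in(0,\frac12)$. Compare the densities of $X(\delta)+\sigma$ and $V(\delta)$ by means of (15). The second density vanishes quadratically on the walls, so the layer $K\setminus(K+\sigma)$ contributes only $O(c^{-3})$ to its mass and first moment. Therefore $\mathbb EQ(\delta)=O(c^{-2})$. By Theorem 5, $Q\in K^*$, and on this cone $|Q|\le\sqrt2\,\omega\cdot Q$. Thus
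$$\mathbb E|Q(\delta)|=O(c^{-2}).$$

Now consider the event on which:

- during $[\delta,1-\delta]$, the process $V$ stays at distance at least $\eta$ from the walls and $|V|\le1/\eta$;
- outside this interval, $V_N\le H^{\rm vic}-\eta$.

Its probability does not depend on $c$, and is close to $1$ if first $\delta$ and then $\eta$ are chosen small.

By (13), $|V-X|=O(1/c)$. On this event and for large $c$, the process $X$ therefore touches no wall during $[\delta,1-\delta]$, and both maxima are attained in that interval. There, (5), (8) and (15) give $|Q'|\le C(|Q|+c^{-2})$, with $C$ depending only on $N$, $\delta$ and $\eta$. By Gronwall's lemma,
$$
|H^{\rm vic}-H^{c,\alpha}-\sigma_N|\le\max_{[\delta,1-\delta]}|Q|\le C\big(|Q(\delta)|+c^{-2}\big).
$$

So $c\,(H^{\rm vic}-H^{c,\alpha}-\sigma_N)\to0$ in probability, uniformly in $\alpha$. This quantity is bounded, so it also tends to $0$ in mean. We may let $\alpha\to\infty$ at fixed $c$, using (14) and $H^{c,\alpha}\le H^{\rm vic}$. This gives the limit.

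If the inequality with $\lambda$ held for all $L$, it would imply $\mathbb EH^{\rm vic}-\mathbb EH^{c,\infty}\le\lambda/c$. This proves the last assertion. ∎

### D. Log-concavity

**Theorem 7.** *For $N\ge2$, $0\le c<\infty$ and $0\le\alpha\le\infty$, the function $L\mapsto F_N^{c,\alpha}(L)$ is log-concave.*

The law of the paths need not be log-concave: already the reflected kernel $h_t(x-y)+h_t(x+y)$ is not. We therefore work with the driving noise.

*Proof.* Let $\alpha<\infty$. In (6) take $x=0$ and write $\beta=\sqrt2B$. Skorokhod's lemma, applied to $a_j\cdot Z$, gives
$$
|a_j|^2\ell_j(\tau)=\max_{s\le\tau}\big[\ell_{j-1}(s)+\ell_{j+1}(s)-a_j\cdot\beta(s)\big],\qquad \ell_0=\ell_{N+1}=0 .
$$
This is the fixed-point equation of Harrison and Reiman [21]. The matrix with entries $|a_j|^{-2}$ at positions $(j,j\pm1)$ is irreducible and substochastic, with last row sum $\frac12$. Its spectral radius is therefore less than $1$, and iteration from $\ell=0$ converges uniformly for every continuous $\beta$.

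Each iterate is a convex functional of $\beta$, and hence so is $\ell_j(\tau)$. (This convexity is familiar in queueing theory.) It follows that $w_k\cdot Z=w_k\cdot\beta+\ell_k$ is convex in $\beta$. In particular $Z_N$ is convex, and so is $|Z|=\max\{n\cdot Z: n\in K,\ |n|=1\}$.

By (4) and (7),
$$
\Psi(0,1)\,F_N^{c,\alpha}(L)=\lim_{\delta\to0}\mathbb E\Big[e^{-\sum_jc_j\ell_j(1-\delta)}\,h_\delta\big(Z(1-\delta)\big)\,\mathbf 1\big\{\max_{\tau\le1-\delta}Z_N(\tau)\le L\big\}\Big].
$$
The integrand is jointly log-concave in $(\beta,L)$. Integrating one variable of a log-concave function against a Gaussian measure preserves log-concavity [22], and so do pointwise limits. This settles finite $\alpha$.

For $\alpha=\infty$, use (14) at the continuity points of $F_N^{c,\infty}$, and then right-continuity. ∎

## V. Summary and future work

The walkers of [5] lie between independent and vicious walkers path by path, and within explicit deterministic distances of both. At the vicious end, the bound on the height is the length $2(N-1)/c$ suggested by the hard-rod approximation, and it is attained as $c\to\infty$. The proofs do not use the Bethe equations, so Theorems 5 and 7 also give independent tests for numerical evaluations of the sums in [5].

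We have not proved that $F_N^{c,\alpha}(L)$ is monotone between two finite, non-zero values of $c$. Our method would need the sign condition of Lemma 3 for the Hessian of $u$ itself. The shift $(N-1)c$ at the independent end is not optimal: the proof already gains a factor $2/e$, and we do not know the best constant. Finally, models II and III of [5] are not treated here. Their ratios $F_N$ are not probabilities of path events, and comparing them would need a different idea.
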